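# A Sharp Sample Size Threshold for Estimating the Skeletons of Gaussian Erdős–Rényi DAGs of Growing Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many observations are needed to recover the skeleton of a directed acyclic graph (DAG)? We answer this question for linear Gaussian models on Erdős–Rényi DAGs with $p$ vertices and expected degree $d$, where $(\log p)^{C_0}\le d\le p/(\log p)^{C_0}$ for an absolute constant $C_0$. The coefficients are independent draws from a density of bounded variation, with modulus at most one and bounded away from zero. The error variances lie in a fixed range, and the causal ordering and the units of measurement are unknown. Exact recovery has a sharp threshold at $n=d$, with no logarithmic factor. More precisely, the threshold is within $(1+d^2/p)(\log p)^{O(1)}$ of the largest in-degree, which is the sample size needed just to fit the model when the DAG is known. Above the threshold the whole Markov equivalence class is recovered, without assuming strong faithfulness, equal variances or any condition on the design. Below it every estimator fails, even if it is given the ordering. The estimator is an exhaustive search, so the result concerns sample size and not running time.

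## 1 Introduction

Genomic studies measure many more variables than subjects, and a DAG is a common way to describe the causal relations among these variables. Observational data identify at most the skeleton and the v-structures of the DAG. A basic question in planning such a study is how many subjects this takes.

Ha, Sun and Xie (2014) approached the problem with PenPC, which estimates the Gaussian graphical model (GGM) and then deletes the edges between co-parents. They asked when such an estimate is consistent on random graphs. Their theorem requires the largest degree of the GGM to be $O(n^b)$ with $b<1$, together with conditions on the design and on partial correlations. In an Erdős–Rényi (ER) DAG with large expected degree $d$, the GGM has degrees of order $\min(d^2,p)$. Even with a known ordering, the usual theory of sparse regression asks for about $d\log(p/d)$ observations.

We show that the answer for the ER model is $d$. Let $\Delta$ be the largest in-degree, so that $\Delta=(1+o(1))d$ with high probability, and let
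$$w=\lceil(1+d^2/p)(\log p)^{30}\rceil .$$
Under assumptions (A1)–(A3) of Section 4, which are the ones summarized in the abstract, $w=o(d)$ and the following statements hold with probability tending to one.

1. If $n>\Delta+w$, a scale-invariant estimator recovers the skeleton and all v-structures.
2. Any estimator misidentifies the parent set of every vertex with more than $n+w$ parents.
3. If $n=\lfloor\alpha d\rfloor$ with $0<\alpha<1$ and the data are in their original units, the optimal fraction of exactly recovered parent sets is $\alpha+o(1)$.

For a known DAG, the maximum likelihood estimate exists almost surely if and only if $n>\Delta$ (see Drton et al., 2019). Thus for $d\le\sqrt p$, finding about $pd/2$ edges costs only polylogarithmically many further observations.

Section 2 reviews earlier work. Section 3 defines the estimator, Section 4 states its properties and the lower bound, and Section 5 discusses the limits of the result. All proofs are in the Supplementary Materials.

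## 2 Review of DAG Estimation

### 2.1 Directed Acyclic Graph (DAG)

Number the vertices of a DAG $\mathcal G$ in a causal order, and write $[t]=\{1,\dots,t\}$. Let $\mathrm{pa}(j)$ be the parent set of $j$, and call $F_j=\mathrm{pa}(j)\cup\{j\}$ its *family*. A vertex set is *ancestral* if it contains the parents of its members. The *moral graph* joins two vertices when some family contains both. Two DAGs are *Markov equivalent* if they have the same d-separations. This holds exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990).

The linear Gaussian model is
$$X_j=\sum_{i<j}B_{ji}X_i+\epsilon_j,\qquad \epsilon_j\sim N(0,\sigma_j^2)\ \text{independent},\tag{1}$$
where $B_{ji}\ne0$ exactly when $i\to j$. Put $A=I-B$. For $v\in\mathbb R^p$ and $u=A^{-\mathrm T}v$,
$$v^{\mathrm T}X=u^{\mathrm T}\epsilon,\qquad v_i=u_i-\sum_{j>i}B_{ji}u_j .\tag{2}$$
So $\|u\|$ measures how far $v$ is from an exact linear relation among the variables. Row $j$ of $A$ has support $F_j$ and corresponds to the unit vector $u=e_j$.

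### 2.2 DAG estimation using observational data

Kalisch and Bühlmann (2007) proved high dimensional consistency of the PC algorithm under a lower bound on nonzero partial correlations. Ha et al. (2014) use a bound of the same kind. Uhler et al. (2013) showed how restrictive such strong faithfulness conditions are for random coefficients. Sondhi and Shojaie (2019) weakened the condition for locally sparse random graphs, assuming bounded covariance and concentration matrices. The penalized likelihood analysis of van de Geer and Bühlmann (2013) uses instead a beta-min condition over all orderings.

Sharper bounds are known when the error variances are equal. For in-degree $d$, Gao, Tai and Aragam (2022) obtained the order $d\log(p/d)$, with a factor polynomial in the condition number. In our setting that factor is superpolynomial in $p$. The closest result to ours is by Daskalakis, Kandiros and Yao (2025), who replaced the condition number by the largest sum of squared outgoing coefficients. For the ER model their bound is of order $d^2\log(p/d)$, again with equal variances.

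On the computational side, Squires, Amaniampong and Uhler (2020) proposed an elimination algorithm that performs well on dense graphs. Franquesa Monés, Zhang and Uhler (2026) bounded the number of exact conditional independence tests required. Neither paper determines a sample size threshold.

We borrow several ideas. In noiseless compressed sensing, about $k$ measurements determine $k$ continuous coefficients (Wu and Verdú, 2010), and Akçakaya and Tarokh (2010) studied decoding by typicality for sparse regression. The growth of variances along the ordering of simulated DAGs was documented by Reisach, Seiler and Weichwald (2021). Our proofs use unique-neighbor expansion (Sipser and Spielman, 1996), the separate treatment of sparse and spread vectors (Rudelson and Vershynin, 2008), and the small-ball method (Koltchinskii and Mendelson, 2015). For the earliest vertices we use a quantitative form of the sink criterion of Squires et al. (2020, Proposition 2).

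The main new ingredient is a rigidity property, (R2) below, which holds simultaneously for all sparse vectors. Roughly, a sparse combination of late variables has an enormous variance unless its support contains most of a true family. This makes the problem nearly noiseless.

## 3 Methods

We observe $n$ independent copies of $X$. The columns of the data matrix come in an unknown order and may have been multiplied by arbitrary positive numbers, for example by standardization. The estimator uses the edge probability $q$ and a constant $\beta\in(0,1)$ that bounds the parameters. Put $d=pq$ and $L=\log p$, and define
$$s_0=\lceil L^{13}/q\rceil,\qquad t_0=\lceil L^{13}(d+1/q)\rceil,\qquad \Lambda_K=L^{10}\max(K,1/q),\qquad\lambda=L^{-C_1}.$$
Here $C_1$ is the absolute constant from Lemma 2.

An *explanation* of the data consists of an ordering of the columns, a positive multiplier for each column, and parameters $(B,\sigma)$ of model (1) in that ordering. Its nonzero coefficients must have modulus in $[\beta,1]$, and each $\sigma_j$ must lie in $[\beta,1/\beta]$. Within one explanation we identify vertices with their positions and write $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ for the reordered and rescaled data.

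The *core* is the set $[20s_0]$. A set $W$ is *reduced* if it arises from an ancestral subset of the core by repeatedly deleting either

- a vertex with no remaining child, or
- a vertex with no remaining parent and exactly one remaining child, where that child has no other remaining parent.

Let $M_W$ be the moral graph of the induced DAG $\mathcal G[W]$. Let $\rho_{ik|W}$ be the population partial correlation of $X_i$ and $X_k$ given the variables in $W\setminus\{i,k\}$. Two parents of a sink $j$ of $\mathcal G[W]$ form a *private pair* if they are not adjacent in $M_{W\setminus\{j\}}$. We call $W$ *stuck* if every vertex of $M_W$ has degree at least two and no sink has a private pair.

**Step 1. (Regular explanations)** Call an explanation *regular* if it satisfies the following six conditions.

**(R1)** *Degrees.* For each vertex $j$ and each interval $I$ before $j$, the number of parents of $j$ in $I$ differs from $q|I|$ by at most $\max(q|I|,L^4)/L$. The same holds for children in intervals after $j$. For every $t$, two distinct vertices have at most $2q^2t+L^2$ common parents in $[t]$.

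**(R2)** *Rigidity.* Let $K\ge1$ and $t$ be integers with $L^2\Lambda_K\le t\le p$. Let $v\ne0$ have at most $K$ nonzero entries, at most $3qt$ of them in $[t]$, and put $u=A^{-\mathrm T}v$. If $j\ge t$ and $|u_j|\ge e^{-t/\Lambda_K}\|u\|$, then
$$|\operatorname{supp}(v)\cap\mathrm{pa}(j)\cap[t]|\ge(1-3/L)\,qt .$$

**(R3)** *Core.* For every reduced set $W$:

- (a) if $i$ and $k$ are adjacent in $M_W$, then $|\rho_{ik|W}|\ge\lambda$;
- (b) if $j\in W$ has a child in $W$ and its neighbors in $M_W$ form a clique, then $|\rho_{ik|W\setminus\{j\}}|\ge\lambda$ for any two such neighbors $i,k$;
- (c) if $W$ is stuck, then $|W|\le L$, and every partial correlation within $W$ that is not forced to vanish by d-separation in $\mathcal G[W]$ has modulus at least $\lambda$.

**(R4)** *Residuals.* For all $j$, $\|\mathbf XA^{\mathrm T}e_j\|\le p$. If $v$ is supported on a set $F$ with $|F|\le n-w$, then
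$$\|A^{-\mathrm T}v\|\le p^{2+g(F)/w}\|\mathbf Xv\|,\qquad g(F)=\min\Big\{|F|,\ \min_j|F\triangle F_j|\Big\}.$$

**(R5)** *Local optimality.* Let $\mathrm{RSS}_j(T)$ be the residual sum of squares of $\mathbf x_j$ on the columns in $T$. If $|F_j|\le n-w$, then $\mathrm{pa}(j)$ is the unique minimizer of
$$\log\mathrm{RSS}_j(T)+L^3|T|/w$$
among the sets $T\subseteq[j-1]$ with $T\triangle\mathrm{pa}(j)\subseteq[4t_0]$ and $|T\setminus\mathrm{pa}(j)|\le5qt_0$. This score is a variant of the extended BIC (Chen and Chen, 2008).

**(R6)** *Partial correlations.* Every sample partial correlation given at most $L^{30}$ variables is within $\lambda/3$ of its population value.

**Step 2. (Output)** Go through the labeled DAGs in a fixed order. Let $\hat{\mathcal G}$ be the first one that belongs to a regular explanation and has $|F_j|\le n-w$ for all $j$. If there is none, return the empty graph. If $n>p$, apply both steps to the first $p$ observations.

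The conditions are semialgebraic, so $\hat{\mathcal G}$ is measurable. It is unchanged when the columns are rescaled. Conditions (R1)–(R6) are not assumptions: we prove that the true explanation satisfies them.

## 4 Theoretical Properties

Limits are taken as $p\to\infty$, and $q$ and $n$ may depend on $p$. We assume the following.

**(A1)** *Graph.* Each edge $i\to j$ with $i<j$ is present independently with probability $q$. For a sufficiently large absolute constant $C_0$, $L^{C_0}\le d\le p/L^{C_0}$.

**(A2)** *Coefficients.* Given the graph, the nonzero coefficients are independent. They have a fixed density of bounded variation supported on $\{b:\beta\le|b|\le1\}$.

**(A3)** *Errors.* The $\sigma_j$ are arbitrary nonrandom numbers in $[\beta,1/\beta]$.

The coefficients need not be centered. For example, (A2) covers the uniform law on $[0.1,1]$ used by Kalisch and Bühlmann (2007), and the uniform law on $[-1,-0.25]\cup[0.25,1]$ used by Squires et al. (2020).

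### 4.1 Fixed Graphs

The first result is deterministic.

**Theorem 1.** *Let $p$ be sufficiently large and let $d$ lie in the range given in (A1). Suppose that a data matrix has two regular explanations, and that in both every family has at most $n-w$ members. Then their DAGs are Markov equivalent.*

The proof tests the equations of each explanation against the rigidity of the other. This forces the two orderings to agree approximately, and then forces the parent sets outside the core to agree exactly.

### 4.2 Random Graphs

The next three lemmas concern the true explanation under (A1)–(A3).

**Lemma 1.** *Conditions (R1) and (R2) hold with probability tending to one.*

**Lemma 2.** *For a suitable absolute constant $C_1$, condition (R3) holds with probability tending to one.*

**Lemma 3.** *If $d/L\le n\le p$, conditions (R4)–(R6) hold with probability tending to one.*

Together with Theorem 1, they give the upper bound.

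**Theorem 2.** *Assume (A1)–(A3). Then*
$$\mathbb P\big(n>\Delta+w\ \text{ and }\ \hat{\mathcal G}\text{ is not Markov equivalent to }\mathcal G\big)\to0 .$$

The converse holds for each vertex separately.

**Theorem 3.** *Assume (A1)–(A3). Let $\widehat{\mathrm{pa}}(1),\dots,\widehat{\mathrm{pa}}(p)$ be any estimators. They may use the true ordering, the original units, the $\sigma_j$, the value of $q$ and the coefficient density. Then*
$$\mathbb P\big(\widehat{\mathrm{pa}}(j)=\mathrm{pa}(j)\text{ for some }j\text{ with }|\mathrm{pa}(j)|>n+w\big)\to0 .$$

**Corollary 1.** *Assume (A1)–(A3) and fix $\varepsilon>0$. If $n\ge(1+\varepsilon)d$, then $\hat{\mathcal G}$ has the true skeleton and v-structures with probability tending to one. If $n\le(1-\varepsilon)d$, every estimator returns the true skeleton with probability tending to zero.*

Below the threshold, an initial segment of the ordering can still be learned.

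**Corollary 2.** *Assume (A1)–(A3), let $n=\lfloor\alpha d\rfloor$ with fixed $\alpha\in(0,1)$, and suppose that the columns have not been rescaled. Some estimator that is not given the ordering recovers a fraction $\alpha-o_P(1)$ of the parent sets exactly. No estimator recovers more than a fraction $\alpha+o_P(1)$.*

## 5 Conclusions

Under (A1)–(A3), exact skeleton estimation becomes possible at essentially the sample size at which the true model can first be fitted. The unknown ordering, the search among $p$ variables and the large degrees of the GGM do not affect the leading term. The argument relies on the growth of variances in this model. Standardization does not remove that advantage, which is relevant when ER simulations are used to compare methods.

The result does not cover bounded expected degree, constant edge probability, scale-free graphs, or coefficients that are discrete or shrink with $d$. Our estimator is an exhaustive search, and we do not know whether a polynomial time method can reach the threshold. Theorem 2 gives such methods an exact target.

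---

# Supplementary Materials

## S.1 Notation and standard facts

Throughout, $p$ is sufficiently large. The positive constants $c$ and $C$ depend only on $\beta$ and the coefficient density. All $o(1)$ terms are deterministic and uniform over vertices. By (A1),
$$w=o(d),\qquad s_0\le t_0=o(p),\qquad qt_0\le2w/L^{17},\qquad t_0/\Lambda_{\lceil3d\rceil}\ge L^3/4 .$$
For $K\le\lceil3d\rceil$ we have $q\Lambda_K\le4w/L^{20}$. Hence
$$p^{-10(1+qt/w)}\ge e^{-t/\Lambda_K}\qquad\text{whenever }K\le\lceil3d\rceil\text{ and }t\ge L^2\Lambda_K.\tag{S1}$$

Besides binomial and chi-squared tail bounds, we use four facts.

**(F1)** (Anthony and Shawe-Taylor, 1993.) Let $P_N$ be the empirical law of $N$ independent draws from $P$. Suppose a class of sets induces at most $\mathcal N$ subsets on any $2N$ points. With probability at least $1-4\mathcal Ne^{-Nx^2/4}$, every set $H$ in the class satisfies $P_N(H)\ge P(H)-x\sqrt{P(H)}$.

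**(F2)** (Matrix Bernstein inequality; Tropp, 2012.) Let an $m\times m$ matrix have independent centered entries, bounded by 2 and with variances at most $q$. Its norm exceeds $x$ with probability at most $2m\exp\{-x^2/(2qm+4x/3)\}$.

**(F3)** (Davidson and Szarek, 2001.) For $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.

**(F4)** The smallest singular value of that matrix is below $x/\sqrt k$ with probability at most $kx^{N-k+1}$. Indeed, some column must then be within distance $x$ of the span of the others. This distance is the norm of $N-k+1$ independent standard normal variables.

We also record the structure of reduced sets. By induction on the deletions, $X_W$ follows a linear model on $\mathcal G[W]$ with the original coefficients and independent errors. Each $j\in W$ is of one of two kinds.

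- All its parents are in $W$, and its error is $\epsilon_j$.
- It has a single parent, its ancestors form a directed path outside $W$, and its error is $X_j$.

Thus the concentration matrix of $X_W$ is
$$\Omega=\sum_{j\in W}a_ja_j^{\mathrm T},\tag{S2}$$
where $a_j=A^{\mathrm T}e_j/\sigma_j$ for the first kind and $a_j=e_j/\operatorname{sd}(X_j)$ for the second. In particular, $\rho_{ik|W}=0$ when $i$ and $k$ are not adjacent in $M_W$.

## S.2 Proofs

### S.2.1 Proof of Theorem 1

Primes refer to the second explanation. Let $\pi(i)$ and $\pi'(i)$ be the two positions of vertex $i$, and write $\mathbf x_i'=D_i\mathbf x_i$ with $D_i>0$.

Express the equation of vertex $i$ in the first explanation through the columns of the second. This gives a vector $v'$ supported on $F_i$, with $v_i'=1/D_i$ and $\|\mathbf X'v'\|\le p$. By (2), $|v_i'|\le p\|A'^{-\mathrm T}v'\|$. Condition (R4) therefore gives
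$$D_i\ge p^{-4-g'(F_i)/w}.\tag{S3}$$

Conversely, express the equation of vertex $j$ in the second explanation through the columns of the first. This gives a vector $v$ with support $F_j'$. With $u=A^{-\mathrm T}v$,
$$|v_i|\ge\beta D_i\quad(i\in F_j'),\qquad\|u\|\le p^{3+g(F_j')/w}.\tag{S4}$$

*Step 1: The orderings agree approximately.* Suppose $s=\pi'(j)\ge s_0$. Let $\ell(j)$ be the member of $F_j'$ with the largest $\pi$, and put $t=\pi(\ell(j))$.

Assume $t\ge s/2$. By (R1), $|F_j'|\le3qt$ and $|F_{\ell(j)}|\le2qt$. Equation (2) gives $u_{\ell(j)}=v_{\ell(j)}$, so (S3) and (S4) imply
$$|u_{\ell(j)}|\ge p^{-10(1+qt/w)}\|u\| .$$
For $K=\lceil3qt\rceil$ we have $t\ge L^2\Lambda_K$. By (S1) and (R2),
$$|F_j'\cap F_{\ell(j)}|\ge(1-3/L)\,qt.\tag{S5}$$
Since $|F_j'|\le(1+o(1))qs$, it follows that $t\le(1+o(1))s$. This bound is trivial if $t<s/2$.

By (R1), a vertex with $\pi'<s_0$ belongs to some $F_j'$ with $s_0<\pi'(j)\le2s_0$. Hence every vertex $i$ satisfies
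$$\pi(i)\le(1+o(1))\max\{\pi'(i),2s_0\}.\tag{S6}$$
The same holds with the explanations interchanged. So the two positions have ratio $1+o(1)$ as soon as one of them is at least $3s_0$.

*Step 2: If $\pi(j)\ge3s_0$, then $\ell(j)=j$.* For such $j$ we have $\pi(\ell(j))\ge\pi(j)\ge\pi'(j)/2$. By (S5) and (R1), $F_j'$ contains all but a fraction $o(1)$ of $F_{\ell(j)}$.

Along the sequence $j,\ell(j),\ell(\ell(j)),\dots$ the position $\pi$ increases until a fixed point is reached. If $\ell(j)\neq j$, the sequence contains distinct vertices $i,k$ with $\ell(i)=\ell(k)=k$. Then $F_i'$ and $F_k'$ share $(1-o(1))q\pi(k)$ members. But (R1) allows at most $2+2q^2\pi'(k)+L^2=o(q\pi(k))$, a contradiction.

*Step 3: The families can differ only in early vertices.* Let $\pi(j)\ge4s_0$. Step 2 applies in both directions, so $j$ is the last member of $F_j\cup F_j'$ in both orderings. We claim that all members of $F_j\triangle F_j'$ have both positions at most $4t_0$.

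Suppose not, and choose a member $i$ that maximizes $\max\{\pi(i),\pi'(i)\}$. By symmetry assume $i\in F_j'\setminus F_j$. Put $t=\pi(i)$, so that $3t_0\le t<\pi(j)$. By (S6) and (R1),
$$|F_j\triangle F_j'|\le3qt,\qquad|\{k\in F_j':\pi(k)\le t\}|\le(1+o(1))qt.\tag{S7}$$
In particular, $g(F_j')$ and $g'(F_j)$ are at most $3qt$. Also $g'(F_i)\le|F_i|\le2qt$.

Take $v,u$ as in (S4). Then $u_j=v_j$. Since $i\notin F_j$, the term $u_j$ does not occur in the expression (2) for $v_i$. So some vertex $k\ne j$ with $\pi(k)\ge t$ has $|u_k|\ge|v_i|/p$. By (S3) and (S4), both $|u_j|$ and $|u_k|$ are at least $p^{-10(1+qt/w)}\|u\|$.

Apply (S1) and (R2) to $j$ and to $k$, with $K=\lceil3d\rceil$. It follows that $F_j'$ has at least
$$2(1-3/L)qt-2q^2t-L^2=(2-o(1))qt$$
members with $\pi\le t$. This contradicts (S7).

*Step 4: The families agree.* Let $\pi(j)\ge4s_0$. By Step 3 and (R1), $\mathrm{pa}'(j)$ is one of the sets compared in (R5) for the first explanation. Likewise $\mathrm{pa}(j)$ is one of the sets compared for the second. Rescaling columns does not change differences of scores. Uniqueness of the minimizers gives $\mathrm{pa}(j)=\mathrm{pa}'(j)$.

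*Step 5: The core.* Put $U=\{i:\pi(i)\le10s_0\}$. If $\pi(i)<4s_0$, then by (S6) all members of $\mathrm{pa}'(i)$ have $\pi\le6s_0$. Together with Step 4, this shows that $U$ is ancestral in both DAGs. By (S6) it lies in both cores. Vertices outside $U$ have the same parents in both DAGs. It therefore suffices to show that $\mathcal G[W]$ and $\mathcal G'[W]$ are Markov equivalent whenever $W$ is reduced for both. We use induction on $|W|$.

By (R1), degrees within a core are at most $L^{14}$, so moral degrees are at most $2L^{28}$. In $\rho_{ik|W}$ or $\rho_{ik|W\setminus\{j\}}$, we may restrict the conditioning set to the moral neighbors of $i,k,j$ in the two DAGs. This changes neither population value and leaves at most $L^{30}$ variables. By (R6), the two explanations give values within $2\lambda/3$ of each other. Hence (R3a) gives $M_W=M_W'$. There are three cases.

First, suppose that some vertex has degree at most one in $M_W$. In both DAGs it belongs to no v-structure, its moral edge (if any) is a skeleton edge, and deleting it leaves a reduced set. The induction hypothesis applies.

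Second, suppose that one DAG, say $\mathcal G[W]$, has a sink $j$ with a private pair $i,k$. The moral neighbors of $j$ are its parents and form a clique, and $\rho_{ik|W\setminus\{j\}}=0$. By (R3b) for the second explanation, $j$ is also a sink of $\mathcal G'[W]$. So it has the same parents there, and the induction hypothesis applies to $W\setminus\{j\}$.

Otherwise $W$ is stuck for both DAGs. By (R3c) and (R6), they have the same d-separations. ∎

### S.2.2 Proof of Lemma 1

Each count in (R1) is binomial and violates its bound with probability at most $e^{-cL^2}$. A union bound gives (R1). We turn to (R2), and put $r=\lfloor1/(qL)\rfloor$.

*Step 1: Two properties of $B$.* The following hold with probability tending to one.

**(E)** Let $I$ be an interval with $q|I|\ge L^2$. Let $P\subseteq Q$ be vertex sets such that $P$ lies after $I$, $1\le|P|\le r$ and $|Q|\le2|P|$. Then at least $q|I||P|/2$ vertices of $I\setminus Q$ have exactly one child in $Q$, with that child in $P$.

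The vertices of $I\setminus Q$ have this property independently, each with probability at least $|P|q(1-q)^{2r}=(1-o(1))|P|q$. Also $|I\setminus Q|=(1-o(1))|I|$. The failure probability is thus at most $e^{-cL^2|P|}$, and there are $e^{O(L|P|)}$ choices of $(I,P,Q)$ for each size of $P$.

**(D)** Let $\nabla z=(z_i-z_{i+1})_i$ denote first differences. For every interval $I$ with $q|I|\ge L^4$ and every $y\in\mathbb R^I$,
$$\|\nabla A_{II}^{\mathrm T}y\|^2\le L^2q|I|\,\|y\|^2 .$$

By (F2) and a union bound, $\|(B-\mathbb EB)_{II}\|\le L\sqrt{q|I|}/4$ for all such $I$. If $\mu$ is the mean of the coefficient density, then $(\nabla(\mathbb EB)_{II}^{\mathrm T}y)_i=q\mu y_{i+1}$. Since $\|\nabla\|\le2$, (D) follows.

*Step 2: A uniform lower bound.* Put $\phi(x)=\min(x^2,1)$. For a vector $z$ define
$$\Phi_z(\theta)=\sum_i\phi(z_i/\theta),\qquad\theta(z)=\inf\{\theta>0:\Phi_z(\theta)\le r\}.$$
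We use four elementary properties.

- $\theta(z)\le\|z\|$.
- If $\theta(z)>0$, then $\Phi_z(\theta(z))=r$.
- $\Phi_z(a\theta)\ge\Phi_z(\theta)/a^2$ for $a\ge1$.
- If more than $r$ entries of $z$ have modulus at least $\gamma$, then $\theta(z)\ge\gamma$.

Fix $K$, put $m=2\lceil L^4\max(K,1/q)\rceil$, and fix $s$ with $m\le s<p$. Split $I=(s-m,s]$ into $m/2$ consecutive pairs. For the $k$th pair $(i,i+1)$ set
$$\zeta_k=(B_{ji}-B_{j,i+1})_{j>s}.$$
These vectors are independent and identically distributed. They are also independent of the entries $B_{ji}$ with $i>s$, on which we now condition. As $v$ ranges over vectors with at most $K$ nonzero entries, $u_{>s}$ ranges over a fixed union $\mathcal U$ of at most $p^K$ subspaces of dimension at most $K$.

We claim that, with probability at least $1-e^{-cL^2}$,
$$\sum_{k=1}^{m/2}\phi(\zeta_k^{\mathrm T}z)\ge cm/L^2\qquad\text{for all }z\in\mathcal U\text{ with }\Phi_z(1)=r.\tag{S8}$$

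Fix such a $z$, and let $b$ have the coefficient density. For $x\in[0,1]$ put
$$f(x)=2q(1-q)\sum_j\mathbb E\{1-\cos(xbz_j)\}\le4qr\le1 .$$
The coordinates of $\zeta_1$ are independent differences of identically distributed variables, so their characteristic functions are nonnegative. Keeping only the cases where exactly one of the two edges is present gives $\mathbb E\cos(x\zeta_1^{\mathrm T}z)\le e^{-f(x)}$. Since $2\phi(y)\ge1-\cos(xy)$, we get $\mathbb E\phi(\zeta_1^{\mathrm T}z)\ge f(x)/4$. Integrate over $x$ and use $1-\sin(y)/y\ge\phi(y)/7$. This gives
$$\mathbb E\phi(\zeta_1^{\mathrm T}z)\ge cqr\ge c'/L .$$

With $J=\lceil\log_2p\rceil$, we have $\phi(y)\le p^{-2}+\sum_{l=0}^J4^{1-l}\mathbf 1\{|y|\ge2^{-l}\}$. Hence some $l$, depending on $z$, satisfies
$$4^{-l}\,\mathbb P(|\zeta_1^{\mathrm T}z|\ge2^{-l})\ge c/L^2.\tag{S9}$$

Consider the class of sets $\{\zeta:|\zeta^{\mathrm T}z|\ge1\}$ with $z\in\mathcal U$. A system of $2m$ affine functions on $\mathbb R^K$ has at most $(4m+1)^K$ sign patterns. So the class induces at most $p^{3K}$ subsets on $m$ points. Apply (F1) with $x$ a small multiple of $1/L$. Every set in the class with probability at least $c/L^2$ then has empirical frequency at least half its probability. The failure probability is at most $4p^{3K}e^{-cL^2K}$. Together with (S9), this proves (S8).

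By a union bound, (S8) holds for all $K$ and $s$ with probability tending to one. The rest of the proof is deterministic.

*Step 3: The scale $\theta$ grows across every block.* Let $v$ have at most $K$ nonzero entries, and suppose that $\theta=\theta(u_{>s})>0$. Put $y=u_I/\theta$ and $N=\sum_{i\in I}\phi(y_i)$. By (2), the numbers $\zeta_k^{\mathrm T}u_{>s}/\theta$ are the differences of the vector $A_{II}^{\mathrm T}y-v_I/\theta$ over the $m/2$ pairs.

Write $y=y'+y''$, where $y'$ keeps the entries of modulus greater than one. Then $y'$ has at most $N$ nonzero entries, and $\|y''\|^2\le N$. By (R1), $A_{II}^{\mathrm T}y'$ has at most $3qmN$ nonzero entries.

A pair that meets the support of $v$ or of $A_{II}^{\mathrm T}y'$ contributes at most one to the sum in (S8). By (D), all other pairs together contribute at most $L^2qmN$. Therefore
$$cm/L^2\le K+2L^2qmN .$$
Since $K\le m/L^4$, this gives $N\ge c/(qL^4)\ge cr/L^3$. Thus $\Phi_{u_{>s-m}}(\theta)\ge r(1+c/L^3)$, and
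$$\theta(u_{>s-m})\ge(1+c/L^3)^{1/2}\,\theta(u_{>s}).$$
Iterating toward the beginning of the ordering, we obtain
$$\theta(u_{>s})\le\exp(-cL^3s/\Lambda_K)\,\|u\|\qquad(m\le s<p).\tag{S10}$$

*Step 4: Few late coordinates are large.* Let $K,t,v$ be as in (R2). Put
$$s=\lfloor t/L\rfloor,\qquad\omega=p^{-2}e^{-t/\Lambda_K}\|u\|,\qquad H=\{j>s:|u_j|\ge\omega\}.$$
We show that $|H|<L^4$. Suppose otherwise. Let $h=\lfloor s/(2J)\rfloor\ge t/(5L^2)$, and for $0\le l\le J$ define
$$H_l=\{j>s-lh:|u_j|\ge\omega p^{-2l}\}.$$
These sets increase with $l$, and $H_0=H$.

Suppose that $|H_l|\le r$ and $|H_{l+1}|\le2|H_l|$. Apply (E) to the interval $(s-(l+1)h,\,s-lh]$ with $P=H_l$ and $Q=H_{l+1}$. By (2), each vertex $i$ that it provides satisfies
$$|v_i|\ge\omega p^{-2l}(\beta-1/p)>0 .$$
There are at least $qhL^4/2>3qt$ such vertices, all in $[t]$. This contradicts the hypothesis on $v$.

So $|H_l|$ more than doubles at each step until it exceeds $r$. In particular $|H_J|>r$, and
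$$\theta(u_{>s-Jh})\ge\omega p^{-2J}\ge\exp(-t/\Lambda_K-CL^2)\|u\| .$$
Since $s-Jh\ge s/2\ge m$, (S10) bounds the same quantity by $\exp(-cL^2t/\Lambda_K)\|u\|$. As $t/\Lambda_K\ge L^2$, the two bounds are incompatible.

*Step 5: Conclusion.* Let $j\ge t$ and $|u_j|\ge p^2\omega$. Let $i\in(s,t)$ be a parent of $j$ that is not in $H$ and is not a parent of another member of $H$. By (2), $|v_i|\ge\beta p^2\omega-p\omega>0$. By (R1), the number of such $i$ is at least
$$q(t-s-1)-qt/L-L^4(1+2q^2t+L^2)\ge(1-3/L)\,qt .$$
Here we used $qt\ge L^{12}$ and $q\le L^{-C_0}$. ∎

### S.2.3 Proof of Lemma 2

We work on the event (R1). The expected degree within the core is $O(L^{13})$. By first moment bounds, the core has the following properties with probability tending to one.

1. Any $k\le7$ vertices span at most $k$ edges. The expected number of violations is $O(qL^{91})$.
2. At most $L^{80}$ vertices lie on skeleton cycles of length at most six. Their expected number is $O(L^{78})$.
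3. Every directed path has at most $L^{14}$ edges. The expected number of paths with $l$ edges is at most $20s_0(20eqs_0/l)^l$.

We use two consequences of property 1. First, a pair of vertices lies in at most two families, and if it lies in two, then it is on a cycle of length at most four. Second, no vertex $j$ has three neighbors such that every two of them are adjacent or have a common child other than $j$.

For (R3a) and (R3b), fix such a graph, so that only the coefficients are random. By property 3 and the bound $|B_{ji}|\le1$, the nonzero entries of the vectors in (S2) have modulus between $L^{-8}$ and $C$. The diagonal entries of $\Omega$ are at most $L^{15}$. Write $a_{yi}$ for entry $i$ of $a_y$.

*Proof of (R3a).* We have $|\rho_{ik|W}|\ge|\Omega_{ik}|/L^{15}$. If exactly one vector in (S2) involves both $i$ and $k$, then $|\Omega_{ik}|\ge c$. If two do, then $\Omega_{ik}$ is an affine function of one coefficient, with slope of modulus at least $c$. The coefficient density is bounded, so $\mathbb P(|\Omega_{ik}|\le x)\le Cx$. There are at most $L^{160}$ pairs of the latter type, and a union bound applies.

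*Proof of (R3b).* Taking a Schur complement gives
$$|\rho_{ik|W\setminus\{j\}}|\ge|Q|/L^{30},\qquad Q=\Omega_{ik}\Omega_{jj}-\Omega_{ij}\Omega_{kj}.$$
Vertex $j$ occurs in its own vector and in that of a child. So $\Omega_{jj}-a_{yj}^2\ge L^{-16}$ for every $y$.

Suppose that only one vector $a_y$ involves two or more of $i,k,j$. Then it involves all three, and
$$|Q|=|a_{yi}a_{yk}|(\Omega_{jj}-a_{yj}^2)\ge cL^{-16}.$$

Otherwise, either some pair among $i,k,j$ lies in two families, or the three pairs lie in three different families. In both cases at least two of the vertices lie on a cycle of length at most six. Hence there are $L^{O(1)}$ such triples.

The expression $Q$ uses only the vectors that involve $j$, or both $i$ and $k$. By the clique hypothesis and the second consequence of property 1, $j$ has at most two children in $W$. So only $L^{O(1)}$ different expressions $Q$ occur as $W$ varies.

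Fix one of them. Choose $y$ such that $a_y$ involves $i$ and $k$, and name these two vertices so that $y\ne i$. The entry $\Omega_{jj}$ does not depend on the coefficients of edges leaving $i$ or $k$. Thus $Q$ is affine in $a_{yi}=-B_{yi}/\sigma_y$, with slope
$$Q_1=a_{yk}(\Omega_{jj}-a_{yj}^2)-a_{yj}\sum_{z\ne y}a_{zk}a_{zj}.$$

If $y\ne k$, then $Q_1$ is affine in $B_{yk}$, with slope of modulus at least $cL^{-16}$. If $y=k$, then $Q_1=\alpha_0+\sum_z\alpha_zB_{zk}$, where $|\alpha_0|\ge cL^{-16}$ and the sum has at most three terms. The numbers $\alpha_0,\alpha_z$ do not depend on the $B_{zk}$. Either some $|\alpha_z|\ge|\alpha_0|/6$, or $|Q_1|\ge|\alpha_0|/2$.

In all cases $\mathbb P(|Q_1|\le x)\le CL^{16}x$, and hence $\mathbb P(|Q|\le x^2)\le CL^{16}x$. A union bound proves (R3b) for a sufficiently large absolute constant $C_1$.

*Proof of (R3c).* Let $W$ be nonempty and stuck. Each sink has at least two parents, and every two of them are adjacent or have another common child in $W$. By the second consequence of property 1, each sink has exactly two parents. It also lies on a cycle of length at most four within $W$.

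In particular, the last vertex $j$ of $W$ has exactly two parents in $\mathcal G$, which are adjacent or have a common child before $j$. For a given $j$ this has probability at most
$$j^2q^2(1-q)^{j-3}(q+jq^2).$$
The sum over $j>R/q$ tends to zero as $R\to\infty$, uniformly in $p$.

Outside the corresponding exceptional event, every stuck set lies in the set $\mathcal B$ consisting of the vertices on cycles of length at most four among the first $R/q$ vertices, together with their ancestors. The expected number of these cycles is at most $R^3+R^4$. Given a cycle, the expected number of directed paths that meet it only at their last vertex is at most $4e^R$. So $\mathbb E|\mathcal B|\le4e^R(R^3+R^4)$. Hence, outside an event of arbitrarily small probability, all stuck sets lie in one ancestral set $\mathcal B$ of bounded size, determined by the graph.

Divide each $X_j$ by $\sigma_j$. The errors then have unit variance, and the coefficients on $\mathcal B$ have a bounded joint density on a bounded box. For each DAG, the coefficients for which a d-connected pair has zero partial correlation form a Lebesgue null set (Spirtes et al., 2000, Theorem 3.2). Fixing unit variances loses nothing here, since every model can be rescaled in this way.

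Only finitely many DAGs on $\mathcal B$ are possible, and $\lambda\to0$. So all these partial correlations have modulus at least $\lambda$ with probability tending to one. A d-connection in $\mathcal G[W]$ is also one in $\mathcal G[\mathcal B]$, which proves (R3c). ∎

### S.2.4 Proof of Lemma 3

Condition on a matrix $B$ that satisfies (R1) and (R2).

*Proof of (R4).* The first assertion is a chi-squared tail bound, since $n\le p$. For the second, (2) gives $\mathbf Xv=\mathbf Z\,(\sigma_iu_i)_i$, where $\mathbf Z$ is an $n\times p$ standard Gaussian matrix. For $v$ supported on $F$, the vectors $(\sigma_iu_i)_i$ form a fixed subspace of dimension $|F|$.

Apply (F4) on this subspace with $x=p^{-1-g(F)/w}$. The required inequality fails with probability at most $p^{1-w-g(F)}$. At most $(p+1)p^k$ sets have $g(F)=k$, so the total failure probability tends to zero.

*Proof of (R6).* Apply (F3) with $x=L^{16}$ to all sets of at most $L^{30}+2$ variables, after whitening. On each such set,
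$$(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma,\qquad\delta=CL^{16}/\sqrt n .$$
These inequalities pass to Schur complements. So the sample and population partial correlations differ by at most $C\delta$. This is below $\lambda/3$ when $n\ge d/L$ and $C_0>2C_1+40$.

*Proof of (R5).* Fix $j$ and a competitor $T\ne S=\mathrm{pa}(j)$. Put $a=|S\setminus T|$ and $b=|T\setminus S|$. Then
$$1\le a+b\le10qt_0\le20w/L^{17}.$$
Define $\eta$ by $\operatorname{Var}(X_j\mid X_T)=\sigma_j^2(1+\eta)$. We first show that
$$\eta\ge L^7a/w\qquad\text{if }a\ge b/2.\tag{S11}$$

We have $\sigma_j^2\eta=\operatorname{Var}(v^{\mathrm T}X)$ for a vector $v$ supported on $S\cup T$ with $v_i=B_{ji}$ on $S\setminus T$. Thus $\eta\ge\beta^4\|u\|^2$, where $u=A^{-\mathrm T}v$ vanishes from position $j$ onward.

Take $t=20t_0$ and $K=\lceil3d\rceil$. By (R1), $v$ meets the sparsity hypotheses of (R2). A vertex $k\ne j$ has at most $2q^2t+L^2+qt/4$ parents in $(S\cup T)\cap[t]$. So (R2) gives $|u_k|\le e^{-L^2}\|u\|$ for all $k\ge t$. By (2) and property (D), which we may also assume,
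$$\|\nabla v_{[t]}\|^2\le4L^2qt\,\|u\|^2.\tag{S12}$$

Cut the positions into consecutive cells of length $\lceil L^4\rceil$. By (R1), each cell has at most $2L^3$ members of $S$. A cell on which $v$ has no zero contains at least $L^4/2$ members of $T\setminus S$. There are at most $4a/L^4$ such cells, and they hold at most $8a/L$ members of $S\setminus T$.

Hence at least $a/(4L^3)$ cells within $[t]$ contain both a zero of $v$ and an entry of modulus at least $\beta$. By the Cauchy–Schwarz inequality, each contributes at least $\beta^2/\lceil L^4\rceil$ to the left side of (S12). Therefore
$$\|u\|^2\ge ca/(L^9qt)\ge c'L^8a/w,$$
which proves (S11).

Now put $R=S\cup T$ and $N=n-|R|\ge w/2$. The error $\epsilon_j$ is independent of $X_R$. Gaussian regression theory and the triangle inequality give
$$\mathrm{RSS}_j(R)=\sigma_j^2\chi^2_N,\qquad\mathrm{RSS}_j(S)-\mathrm{RSS}_j(R)=\sigma_j^2\chi^2_b,$$
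$$\{\mathrm{RSS}_j(T)-\mathrm{RSS}_j(R)\}^{1/2}\ge\sigma_j\big\{(\eta\chi^2_{n-|T|})^{1/2}-(\chi^2_a)^{1/2}\big\}.$$
With probability at least $1-e^{-cL^2(a+b)}$,
$$N/2\le\chi_N^2\le2N,\qquad\chi^2_{n-|T|}\ge N/2,\qquad\max(\chi_a^2,\chi_b^2)\le L^2(a+b).$$
There are at most $p^{1+k}$ pairs $(j,T)$ with $a+b=k$. So these bounds hold for all pairs with probability tending to one. They imply
$$\log\{\mathrm{RSS}_j(S)/\mathrm{RSS}_j(R)\}\le4L^2(a+b)/w .$$

If $a<b/2$, the score of $T$ exceeds that of $S$ by at least $(L^3b/2-6L^2b)/w>0$.

If $a\ge b/2$, then (S11) gives $\mathrm{RSS}_j(T)/\mathrm{RSS}_j(R)\ge1+L^7a/(16w)$, where $L^7a/w\le1$. The score of $T$ exceeds that of $S$ by at least
$$(L^7/32-12L^2-L^3)\,a/w>0 .\qquad∎$$

### S.2.5 Proof of Theorem 2

On the event (R1), $\Delta=(1+o(1))d$. If $n<d/L$, the event $n>\Delta+w$ therefore has probability tending to zero. If $n>p$, the estimator uses $p$ observations, and $p>\Delta+w$ on (R1). So we may assume $d/L\le n\le p$.

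By Lemmas 1–3, the true explanation is regular with probability tending to one. When $n>\Delta+w$, its families have at most $n-w$ members. The search in Step 2 of the estimator then finds a DAG, and by Theorem 1 this DAG is Markov equivalent to $\mathcal G$. ∎

### S.2.6 Proof of Theorem 3

We show that the effect of the earliest parents of $j$ can be absorbed by a tiny change in the coefficients of its later parents.

On (R1), a vertex $j\le t_0$ has fewer than $w$ parents, so fix $j>t_0$. Put $s=\lceil L^2/q\rceil$ and $S=\mathrm{pa}(j)\setminus[t_0]$. Let $\mathcal E_j$ be the event that

- $\mathbf X_S$ has $n$ singular values of size at least $e^{L^3/6}$, and
- $\sum_{i\le s}\|\mathbf x_i\|\le e^{2L^2}$.

*Step 1: The event $\mathcal E_j$ is likely when $j$ has many parents.* We may assume $n\le p$. Model (1) gives $\mathbb E\|\mathbf x_i\|\le\beta^{-1}\sqrt n\,(1+q)^{i-1}$ by induction on $i$. By Markov's inequality, the second requirement fails with probability at most $e^{-cL^2}$.

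Condition on a matrix $B$ that satisfies (R1), (R2) and $|\mathrm{pa}(j)|>n+w$. Then $n+w/2\le|S|\le3d$. A nonzero vector $v$ supported on $S$ vanishes on $[t_0]$. So (R2), with $t=t_0$ and $K=\lceil3d\rceil$, gives $|u_k|\le e^{-L^3/4}\|u\|$ for all $k\ge t_0$. By (2),
$$\operatorname{sd}(v^{\mathrm T}X)\ge\beta\|u\|\ge e^{L^3/5}\|v\| .$$

Write $\mathbf X_S=\mathbf Z\,\Sigma_{SS}^{1/2}$, where $\mathbf Z$ is an $n\times|S|$ standard Gaussian matrix. By (F4) applied to $\mathbf Z^{\mathrm T}$, its $n$th singular value is at least $1/p$, except with probability at most $p^{1-w/4}$. Consequently
$$\mathbb P\big(\text{(R1), (R2)},\ |\mathrm{pa}(j)|>n+w,\ \mathcal E_j^c\big)\le e^{-cL^2}.\tag{S13}$$

*Step 2: On $\mathcal E_j$ the earliest parents cannot be identified.* Let $\mathcal F$ be generated by $\mathbf x_1,\dots,\mathbf x_{j-1}$, the set $S$, the entries $B_{ji}$ with $s<i\le t_0$, and the $n$ errors of vertex $j$. Then $\mathcal E_j\in\mathcal F$. Given $\mathcal F$, the vector $\xi=(B_{ji})_{i\le s}$ has its original law. The coefficients $b_S$ on $S$ are independent of $\xi$ and have the product density from (A2).

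On $\mathcal E_j$, for each value of $\xi$ we can write $\sum_{i\le s}\xi_i\mathbf x_i=\mathbf X_S\,a(\xi)$ with $\|a(\xi)\|_1\le e^{-L^2}$. Thus
$$\mathbf x_j=\mathbf X_S\{b_S+a(\xi)\}+\text{an }\mathcal F\text{-measurable vector}.$$
Shifting a density of bounded variation by $x$ changes it by at most $C|x|$ in $L^1$. So the laws of $b_S+a(\xi)$ and $b_S$ are within $Ce^{-L^2}$ in total variation.

The later columns are generated from $\mathbf x_1,\dots,\mathbf x_j$ by a random mechanism that does not involve row $j$ of $B$. Therefore, given $\mathcal F$ and $\xi$, the law of the whole data matrix is within $Ce^{-L^2}$ of a law that does not depend on $\xi$.

No value of $\operatorname{supp}(\xi)$ has probability greater than $(1-q)^s\le e^{-L^2}$. Hence
$$\mathbb P\big(\mathcal E_j,\ \widehat{\mathrm{pa}}(j)=\mathrm{pa}(j)\big)\le Ce^{-L^2}.$$
Sum this bound and (S13) over $j$, and apply Lemma 1. ∎

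### S.2.7 Proof of Corollary 1

We have $w=o(d)$, and $\Delta=(1+o(1))d$ on (R1). The first assertion follows from Theorem 2. The skeleton and the true ordering determine all parent sets, so the second follows from Theorem 3. ∎

### S.2.8 Proof of Corollary 2

Fix a small $\varepsilon>0$. On (R1), every vertex after position $(\alpha+\varepsilon)p$ has more than $n+w$ parents. Theorem 3 gives the upper bound on the fraction.

For the estimator, return the first DAG that has a regular explanation with all column multipliers equal to one, with no restriction on family sizes. By Lemmas 1–3, the true explanation qualifies with probability tending to one. Compare it with the returned explanation as in Section S.2.1.

Now $D_i=1$, so (S3) is automatic. In either explanation, the family of a vertex at position at most $(\alpha-\varepsilon/2)p$ has at most $n-w$ members, so (S4) and (R5) apply to it. Step 1 of that proof gives (S6) whenever $\pi'(i)\le(\alpha-\varepsilon/2)p$, and likewise with the explanations interchanged.

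Let $4s_0\le\pi(j)\le(\alpha-\varepsilon)p$. Steps 2–4 use (S4), (S6) and (R5) only at $j$ and at its ancestors in one of the two DAGs. Both positions of each such vertex are at most $(1+o(1))(\alpha-\varepsilon)p$, so those steps apply. Hence the returned parent set of $j$ is correct. Since $s_0=o(p)$ and $\varepsilon$ is arbitrary, the recovered fraction is at least $\alpha-o_P(1)$. ∎
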